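# Gradient descent in matrix factorization: A short proof for large initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Chen, Elmasri and Sun (2024) proved that gradient descent (GD) for symmetric matrix factorization learns the leading eigenvectors one after another, even from a large initialization. This paper gives a short, self-contained proof of their main theorem, under the same hypotheses and with bounds at least as strong. The proof rests on one identity: in the eigenbasis of the target, each column of the residual obeys a homogeneous linear recursion. A single contraction estimate for this recursion replaces both signal-to-noise arguments of the original proof and its separate local convergence theorem.

## 1 Introduction

Low-rank problems are often solved by writing the unknown matrix as a product of thin factors and running GD on the factors (Chi et al., 2019). The basic model is

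$$
\min_{X\in\mathbb R^{d\times r}}\|\Sigma-XX^\top\|_{\rm F}^2,
$$

where $\Sigma$ is positive semi-definite and may have rank larger than $r$. With step size $\eta>0$, the iteration reads

$$
X_{t+1}=X_t+\eta(\Sigma-X_tX_t^\top)X_t. \tag{1}
$$

The analysis of (1) depends on the size of $X_0$. If $X_0$ is very small, the cubic term is initially negligible and GD resembles the power method (Stöger and Soltanolkotabi, 2021). If $X_0$ has constant size, that approximation fails. Chen et al. (2024, Theorem 5) nevertheless described the trajectory for initializations of norm up to $1/\sqrt{3\eta}$.

Their proof treats the diagonal and off-diagonal entries of $X_tX_t^\top$ separately. It uses two signal-to-noise ratios (SNRs), three recursions with forcing terms, a three-part induction hypothesis and a local convergence theorem, supported by fifteen lemmas in the appendix. In this paper, we show that most of this work disappears when the entries of each column are kept together.

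### 1.1 Our contribution

We give a new proof of the following result, stated precisely as Theorem 3.

**Theorem 1 (Informal).** *Suppose that the top $r+1$ eigenvalues of $\Sigma$ are distinct, $\eta$ is small, $\|X_0\|\le1/\sqrt{3\eta}$, and each transition between successive eigenvectors takes finite time. Then:*

1. *The residual $\Sigma-X_tX_t^\top$ converges linearly to zero on each of the top $r$ eigenvectors in turn. The guarantee for one eigenvector does not depend on the later ones.*
2. *Once the last of these stages begins, GD reaches $\epsilon$-accuracy in $O(\log(1/\epsilon))$ steps.*

The proof consists of three one-step estimates and an induction with a single hypothesis. The new ingredient is Lemma 7, which contracts a whole column of the residual. Errors in earlier columns perturb only the contraction factor, so there are no forcing terms to sum. No local convergence theorem is needed, because the first $r$ columns of $X_tX_t^\top$ eventually determine the rest. Beyond basic linear algebra, we use only the inequalities of Jensen, Bernoulli and Cauchy–Schwarz.

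### 1.2 Related work

The closest work is Chen et al. (2024), which extends the rank-one SNR analysis of Chen et al. (2019). The theorem, the regions and times in its statement, and the plan of proceeding one eigenvector at a time are theirs. Lemmas 5 and 6 below are versions of their norm and growth estimates. We derive the first more briefly, and the second by essentially their computation.

Expanding the update of the residual is a standard device, used for instance in the local analysis of Ye and Du (2021). Logistic growth of individual modes appears in Saxe et al. (2014), and Wei et al. (2026) use logistic bounds inductively for a flow on the Stiefel manifold.

Gradient flow admits exact formulas. Min and Vidal (2025) derive incremental learning at small initialization from the solution of a Riccati equation. Mohammadi et al. (2024) analyze the flow when $r$ is at least the number of positive eigenvalues of the target. They prove a $1/t$ bound on the trailing rows, and they recover the trailing block of $XX^\top$ from its leading columns. Both ideas also appear below. These continuous-time results do not cover (1) at a fixed step size. We are not aware of an earlier use of the column contraction in Lemma 7.

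### 1.3 Paper overview

Section 2 derives the identity behind the proof. Section 3 states the theorem. Section 4 presents the three lemmas, and Section 5 concludes. Complete proofs are in the Appendix.

## 2 A warm-up

Iteration (1) commutes with orthogonal changes of basis, so we take $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d\ge0$. We assume

$$
\Delta=\min_{k\le r}(\lambda_k-\lambda_{k+1})>0
$$

and put $\Sigma_r=\operatorname{diag}(\lambda_1,\dots,\lambda_r,0,\dots,0)$. The standard basis is $e_1,\dots,e_d$, and $\|\cdot\|$ is the Euclidean or spectral norm. When discussing a single step, we drop the index $t$ and mark the next iterate by $+$. Let

$$
W=XX^\top,\qquad E=\Sigma-W.
$$

Since $W^+=(I+\eta E)W(I+\eta E)$, we have

$$
E^+=E-\eta EW-\eta WE-\eta^2EWE.
$$

Every term on the right ends in $E$, except for $EW$. On an eigenvector this exception disappears, because $EWe_k=E(\lambda_kI-E)e_k=(\lambda_kI-E)Ee_k$. Hence

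$$
\boxed{\,E^+e_k=(I-\eta H_k-\eta^2EW)\,Ee_k,\qquad H_k=\lambda_kI-\Sigma+2W.\,} \tag{2}
$$

For small $\eta$, the $k$-th column of $E$ therefore contracts when the symmetric matrix $H_k$ is sufficiently positive definite.

### 2.1 Rank-one matrix approximation

When $r=1$, only $H_1$ matters. It is the sum of the positive semi-definite matrices $\lambda_1I-\Sigma$ and $2W$. The kernel of the first is spanned by $e_1$. Thus $H_1$ is positive definite as soon as $W_{11}>0$.

### 2.2 The general rank case

For $k>1$, the matrix $\lambda_kI-\Sigma$ is negative on $e_1,\dots,e_{k-1}$. However, we can also write

$$
H_k=\lambda_kI+\Sigma-2E. \tag{3}
$$

If $Ee_j=0$, then $H_ke_j=(\lambda_k+\lambda_j)e_j$. Learning the earlier eigenvectors thus turns the negative directions into positive ones. On the remaining directions, the rank-one reasoning applies. Lemma 7 makes this quantitative.

## 3 Large initialization

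We use the definitions of Chen et al. (2024). Let $u_k$ be row $k$ of $X$, and let $K_k$ consist of rows $k+1,\dots,d$, so that $K_0=X$. Let $U$ consist of the first $r$ rows, and put $J=K_r$. Define

$$
\begin{aligned}
\mathcal S&=\{X:\ \|X\|^2\le2\lambda_1,\ \ \|K_k\|^2\le\lambda_k-3\Delta/4\ \text{ for }1\le k\le r\},\\
\mathcal R&=\{X:\ \|X\|^2\le2\lambda_1,\ \ \sigma_r^2(U)\ge\Delta/4,\ \ \|J\|^2\le\lambda_r-\Delta/2\}.
\end{aligned}
$$

Put $q=1-\eta\Delta/6$ and

$$
t^*=\left\lceil\log_q\frac{\Delta^2}{8\lambda_1^3+144r^2\lambda_1}\right\rceil,\qquad t^\sharp=\log_q\frac{\Delta}{4r}.
$$

Starting from $t_{{\rm init},1}=\min\{t\ge0:X_t\in\mathcal S\}$, define in turn:

- $T_{u_k}=\min\{t\ge0:\|u_{k,\,t_{{\rm init},k}+t}\|^2\ge\Delta/2\}$;
- $t_k=t_{{\rm init},k}+T_{u_k}+t^*$;
- for $k<r$, $t_{{\rm init},k+1}=t_k+t_k^*$, where $t_k^*$ is the least integer satisfying

$$
rq^{t_k^*}\le\sqrt{\Delta/8}\,\min\left\{\|u_{k+1,\,t_k+t_k^*}\|,\sqrt{\Delta/2}\right\}. \tag{4}
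$$

The original statement leaves rounding implicit. Our proof works whether $t^*$ is rounded up or down, and whether or not $t_k^*$ is required to be nonnegative. If $u_{1,t_{{\rm init},1}}=0$, then the first row stays zero, $T_{u_1}$ and its bound below are both infinite, and the claims about later times are vacuous. We leave this case aside.

**Assumption 2.** *The times $t_1^*,\dots,t_{r-1}^*$ are finite.*

Write $\log_+x=\max\{\log x,0\}$.

**Theorem 3.** *Let $\eta\le\Delta^2/(100\lambda_1^3)$ and $\|X_0\|\le1/\sqrt{3\eta}$. Under Assumption 2, the iterates (1) have the following properties.*

*(1) $X_t\in\mathcal R$ for all $t\ge t_{\mathcal R}:=t_{{\rm init},r}+T_{u_r}+t^*+t^\sharp$. Moreover,*

$$
t_{{\rm init},1}\le\left\lceil\frac4{\eta\Delta}\right\rceil,\qquad
T_{u_k}\le\left\lceil\frac4{\eta\Delta}\log_+\frac{\Delta}{2\|u_{k,t_{{\rm init},k}}\|^2}\right\rceil\quad(k\le r).
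$$

*(2) For every $\epsilon>0$, we have $\|\Sigma_r-X_tX_t^\top\|_{\rm F}\le\epsilon$ whenever*

$$
t\ge t_{\mathcal R}+\frac6{\eta\Delta}\log_+\frac{\min\{\Delta,3\lambda_1^2\}}{\epsilon}.
$$

*(3) For all $k\le r$ and $t\ge t_k$, we have $\|E_te_k\|\le q^{t-t_k}$. In particular, with $p_{k,t}=\lambda_k-\|u_{k,t}\|^2$,*

$$
\|u_{k,t}K_{k,t}^\top\|\le q^{t-t_k},\qquad |p_{k,t}|\le q^{t-t_k}.
$$

This contains every conclusion of Theorem 5 of Chen et al. (2024). Their bounds differ from ours in three places:

- They bound $t_{{\rm init},1}$ by $O\big(\frac1{\eta\lambda_1}\log\frac1{6\eta\lambda_1}\big)+O\big(\frac1{\eta\Delta}\log\frac{8\lambda_1}\Delta\big)$. Property (1) removes the logarithms.
- Their logarithm in property (2) has argument $200r\lambda_1^3/(\eta\Delta^2\epsilon)$. This exceeds $3\lambda_1^2/\epsilon$, because $\eta\Delta^2\le\lambda_1$.
- They state property (3) for $k<r$, with the larger bound $\big(2\lambda_1+\frac{24r}{\eta\Delta}\big)(1-\eta\Delta/8)^{t-t_k}$ on $|p_{k,t}|$.

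For a given $k$, the proof of property (3) uses only $t_1^*,\dots,t_{k-1}^*$. This is the incremental learning phenomenon.

Their conditional fast convergence result (Theorem 7 there) also follows. We make explicit the lower bound that it needs on the first row.

**Corollary 4.** *In the setting of Theorem 3, regard $\eta,\lambda_1,\Delta,r$ as constants. If $\|u_{1,0}\|\ge d^{-O(1)}$ and $t_k^*=O(\log d)$ for all $k<r$, then GD reaches $\epsilon$-accuracy in $O(\log d+\log_+(1/\epsilon))$ steps.*

The condition on $u_{1,0}$ holds with probability $1-O(d^{-1/2})$ when $X_0$ has independent $\mathcal N(0,\varpi^2/d)$ entries and $\varpi>0$ is fixed.

## 4 Proof sketch

From here on, $\eta$ and $X_0$ satisfy the hypotheses of Theorem 3.

### 4.1 Entering $\mathcal S$

One application of Jensen's inequality controls $X$ and all its trailing blocks.

**Lemma 5.** *For $0\le k\le r$ and $t\ge1$,*

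$$
\|K_{k,t}\|^2\le\min\left\{\frac1{3\eta},\ \lambda_{k+1}+\frac1{\eta t}\right\}.
$$

*Moreover, $t_{{\rm init},1}\le\lceil4/(\eta\Delta)\rceil$, and $X_t\in\mathcal S$ for all $t\ge t_{{\rm init},1}$.*

### 4.2 Learning one column

Fix $k\in\{1,\dots,r\}$ and abbreviate

$$
\lambda=\lambda_k,\qquad a=\|u_k\|^2,\qquad \rho=\|Ee_k\|,\qquad \delta^2=\sum_{j<k}\|Ee_j\|^2. \tag{5}
$$

When the error $\delta$ in the earlier columns is small, $a$ grows to $\Delta/2$ and stays above that level.

**Lemma 6.** *If $X\in\mathcal S$ and $\delta^2\le\Delta a/32$, then $a^+\ge\exp(\eta\Delta/4)\min\{a,\Delta/2\}$.*

After that, (2) contracts $\rho$ at a rate proportional to $a/(a+\lambda)$. This rate may be slow at first, but it improves as $\rho$ falls, because $a\ge\lambda-\rho$. The result is a logistic inequality, which we state in terms of odds.

**Lemma 7.** *Let $L=\lambda+\Delta/2$. If $X\in\mathcal S$, $a\ge\Delta/2$, $\delta\le\Delta/8$ and $\rho<L$, then $\rho^+\le\rho$ and*

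$$
\frac{\rho^+}{L-\rho^+}\le q\,\frac{\rho}{L-\rho}.
$$

### 4.3 Induction and final convergence

Put $\tau_k=t_{{\rm init},k}+T_{u_k}$ and $C=5\lambda_1^2/\Delta$. The only induction hypothesis is

$$
\|E_te_k\|\le Cq^{t-\tau_k}\qquad\text{for all }t\ge\tau_k. \tag{6}
$$

If (6) holds for the earlier columns, then (4) makes $\delta$ small enough for Lemmas 6 and 7. These give (6) for column $k$. Once the first $r$ columns of $E$ are small, $U$ is invertible and $JU^\top$ is small, so $J$ is small too.

## 5 Concluding remarks

The trajectory theorem for large initialization follows from the recursion (2) and a lower bound on $H_k$. Two limitations of the original theorem remain.

- The transition times $t_k^*$ are not bounded. Their finiteness for almost every initialization is a separate statement (Chen et al., 2024, Proposition 3), which we neither use nor reprove.
- The leading eigenvalues must be distinct. Identity (2) holds for every eigenvector, so it may also be useful when eigenvalues repeat.

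# Appendix

## A Preliminary

We use freely that $\Delta\le\lambda_k\le\lambda_1$ for $k\le r$, and that $\eta\lambda_1\le1/100$. Since $E$ is symmetric, the first $k-1$ coordinates of $Ee_k$ have norm at most $\delta$. The same holds for $We_k=\lambda_ke_k-Ee_k$.

We need only two facts about $t^*$:

$$
t^*\ge0,\qquad Cq^{t^*}\le1. \tag{7}
$$

The first follows from $\Delta^2\le2\lambda_1^2\le\lambda_1^3+\lambda_1$, and the second from $q^{t^*}\le\Delta^2/(8\lambda_1^3)$.

Both $n=t^\sharp$ and, by (4), $n=t_k^*$ satisfy $q^n\le\Delta/(4r)$. For these $n$, (7) and Bernoulli's inequality give

$$
q^{t^*+n}\le\frac{\Delta}{4C}\le\frac1{20}<\frac56\le q^{1/(\eta\Delta)}.
$$

Hence $t^*+n\ge1/(\eta\Delta)$, and the times are ordered as follows:

$$
\tau_{k+1}\ge t_{{\rm init},k+1}\ge\tau_k+\frac1{\eta\Delta},\qquad t_{\mathcal R}\ge\tau_r. \tag{8}
$$

## B Analysis of large initialization

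### B.1 Proof of Lemma 5

Suppose that $\|X\|^2\le1/(3\eta)$ and that

$$
\|K_k\|^2\le c:=\lambda_{k+1}+\mu\le\frac1{3\eta}\qquad\text{for some }\mu>0.
$$

Let $z$ be a unit vector in $\operatorname{span}(e_{k+1},\dots,e_d)$. The function $g(s)=s(1-\eta s)^2$ is increasing and concave on $[0,1/(3\eta)]$. Jensen's inequality in an eigenbasis of $W$ gives

$$
\|X^\top(I-\eta W)z\|^2=z^\top g(W)z\le g(z^\top Wz)\le c(1-\eta c)^2.
$$

Also $\|X^\top\Sigma z\|\le\lambda_{k+1}\sqrt c$, because $\Sigma z$ lies in the same span. Since $X^+=(I-\eta W)X+\eta\Sigma X$, the triangle inequality yields

$$
\|K_k^+\|^2\le c(1-\eta\mu)^2\le\lambda_{k+1}+\frac{\mu}{1+\eta\mu}. \tag{9}
$$

In particular, the bound $\|K_k\|^2\le c$ is preserved. Taking $k=0$ and $c=1/(3\eta)$ shows that $\|X_t\|^2\le1/(3\eta)$ for all $t$, so (9) applies at every step.

For any $k$, start from $c=1/(3\eta)$ at time zero. Each use of (9) increases $1/\mu$ by $\eta$, so $\|K_{k,t}\|^2\le\lambda_{k+1}+1/(\eta t)$.

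Every constraint defining $\mathcal S$ has the form $\|K_k\|^2\le\lambda_{k+1}+\mu\le1/(3\eta)$ with $\mu\ge\Delta/4$. It therefore holds for $t\ge4/(\eta\Delta)$, and it persists from the first time it holds. ∎

### B.2 Proof of Lemma 6

Let $w=We_k$. Splitting its coordinates before, at and after position $k$ gives

$$
\|w\|^2\le\delta^2+a^2+\|K_k\|^2a\le a\,(a+\lambda-2\Delta/3).
$$

Since $W^+\succeq W+\eta(EW+WE)$ and $Ee_k=\lambda e_k-w$,

$$
a^+\ge a+2\eta(\lambda a-\|w\|^2)\ge a\,(1+4\eta\Delta/3-2\eta a).
$$

The right side is increasing for $a\in[0,2\lambda_1]$. Replacing $a$ by $\min\{a,\Delta/2\}$ gives $a^+\ge(1+\eta\Delta/3)\min\{a,\Delta/2\}$. Finally, $1+s/3\ge\exp(s/4)$ for $s\in[0,1]$. ∎

### B.3 Proof of Lemma 7

Put $H=H_k$ and $\theta=a/(a+\lambda)$. We first show that

$$
H\succeq(\Delta\theta-2\delta^2/\lambda)\,I. \tag{10}
$$

Write a unit vector as $x=y+z$ with $z=\xi e_k+\zeta$, where $y$ is supported on the coordinates before $k$ and $\zeta$ on those after $k$. By (3), $\|Ey\|\le\delta\|y\|$ and $\|x+z\|\le2$,

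$$
\begin{aligned}
x^\top Hx-z^\top Hz=(x+z)^\top Hy
&\ge(2\lambda+\Delta)\|y\|^2-4\delta\|y\|\\
&\ge\Delta\|y\|^2-2\delta^2/\lambda.
\end{aligned} \tag{11}
$$

By the definition of $H$ in (2),

$$
z^\top Hz\ge Q:=2\|X^\top z\|^2+\Delta\|\zeta\|^2.
$$

Since $\xi u_k^\top=X^\top z-X^\top\zeta$, Cauchy–Schwarz and $X\in\mathcal S$ give

$$
a\xi^2\le\big(\|X^\top z\|+\|K_k\|\|\zeta\|\big)^2\le\Big(\frac12+\frac{\|K_k\|^2}\Delta\Big)Q\le\frac\lambda\Delta Q.
$$

Adding $a\|\zeta\|^2\le aQ/\Delta$ shows that $Q\ge\Delta\theta\|z\|^2$. Together with (11) and $\theta\le1$, this proves (10).

Next we apply (2). On $\mathcal S$, both $\|W\|$ and $\|E\|$ are at most $2\lambda_1$, and $H\preceq5\lambda_1I$. Thus $I-\eta H\succeq0$, and (10) gives

$$
\rho^+\le\big(1-\eta\Delta\theta+2\eta\delta^2/\lambda+4\eta^2\lambda_1^2\big)\rho.
$$

Since $a\ge\Delta/2$, we have $\theta\ge\Delta/(3\lambda)$. Therefore

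$$
\frac{2\delta^2}\lambda+4\eta\lambda_1^2\le\Big(\frac1{32}+\frac1{25}\Big)\frac{\Delta^2}\lambda\le\frac{\Delta^2}{12\lambda}\le\frac{\Delta\theta}4,
$$

and so

$$
\rho^+\le(1-\tfrac34\eta\Delta\theta)\rho. \tag{12}
$$

Finally, $\rho\ge\lambda-a$ implies $0<L-\rho\le a+\Delta/2\le2a$. Hence

$$
\theta=\frac{2a}{2a+2\lambda}\ge\frac{L-\rho}{L-\rho+2\lambda}\ge\frac{L-\rho}{3L}.
$$

With $s=\rho/L$ and $\gamma=\eta\Delta/4$, inequality (12) gives $s^+\le s-\gamma s(1-s)$. It follows that

$$
\frac{s^+}{1-s^+}\le\frac{s\,(1+\gamma s-\gamma)}{(1-s)(1+\gamma s)}=\Big(1-\frac\gamma{1+\gamma s}\Big)\frac s{1-s}\le q\,\frac s{1-s},
$$

where the last step uses $1+\gamma s\le3/2$. ∎

### B.4 Proof of Theorem 3

Lemma 5 bounds $t_{{\rm init},1}$. By that lemma and (8), all iterates considered below lie in $\mathcal S$. We prove (6) by induction on $k$, and obtain the bound on $T_{u_k}$ along the way. Assume (6) for all $j<k$, use the notation (5), and put

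$$
m=\min\{a_{t_{{\rm init},k}},\Delta/2\}.
$$

Then $m>0$, by our convention if $k=1$ and by (4) otherwise.

**Earlier columns.** We claim that

$$
\delta_t^2\le\frac{\Delta m}{32}\le\frac{\Delta^2}{64}\qquad\text{for all }t\ge t_{{\rm init},k}. \tag{13}
$$

For $k=1$, we have $\delta_t=0$. For $k>1$ and $j<k$, (6)–(8) give $\|E_te_j\|\le Cq^{t^*+t_{k-1}^*}\le q^{t_{k-1}^*}$. By (4),

$$
\delta_t^2\le(r-1)q^{2t_{k-1}^*}\le\frac{r-1}{r^2}\cdot\frac{\Delta m}8\le\frac{\Delta m}{32}.
$$

**Growth.** By (13), Lemma 6 applies whenever $t\ge t_{{\rm init},k}$ and $a_t\ge m$, and it then gives $a_{t+1}\ge m$. It therefore applies at every $t\ge t_{{\rm init},k}$. So $a_t$ grows by a factor of at least $\exp(\eta\Delta/4)$ per step until it reaches $\Delta/2$, and it never falls below $\Delta/2$ afterwards. This proves the bound on $T_{u_k}$ and shows that $a_t\ge\Delta/2$ for all $t\ge\tau_k$.

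**Contraction.** At time $\tau_k$, we have $\|K_{k-1}\|^2\le2\lambda$. For $k=1$, this is part of the definition of $\mathcal S$. For $k>1$, it follows from Lemma 5, since $\tau_k\ge1/(\eta\Delta)$ by (8).

Coordinates $k,\dots,d$ of $Ee_k$ form the first column of $\lambda I-K_{k-1}K_{k-1}^\top$, which therefore has norm at most $\lambda$. The other coordinates have norm at most $\delta$. Thus

$$
\rho_{\tau_k}\le\lambda+\Delta/8<L.
$$

Lemma 7 now applies at every step from $\tau_k$ on, and gives

$$
\rho_t\le L\,\frac{\rho_t}{L-\rho_t}\le\frac{3\lambda}2\cdot\frac{9\lambda/8}{3\Delta/8}\,q^{t-\tau_k}\le Cq^{t-\tau_k}.
$$

This completes the induction.

Since $t_k=\tau_k+t^*$, (6) and (7) give $\|E_te_k\|\le q^{t-t_k}$ for $t\ge t_k$. The vector $E_te_k$ contains $p_{k,t}$ and $-K_{k,t}u_{k,t}^\top$ as blocks, so property (3) follows.

**Final convergence.** Let $t\ge t_{\mathcal R}$, and let $f$ be the Frobenius norm of the first $r$ columns of $E_t$. By (6)–(8),

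$$
f\le\sqrt r\,Cq^{t^*+t^\sharp}q^{t-t_{\mathcal R}}\le\frac\Delta4\min\{1,C\}\,q^{t-t_{\mathcal R}}. \tag{14}
$$

These columns consist of the blocks $\operatorname{diag}(\lambda_1,\dots,\lambda_r)-UU^\top$ and $-JU^\top$. Hence

$$
\sigma_r^2(U)\ge\lambda_r-f\ge3\Delta/4.
$$

Together with $X_t\in\mathcal S$, this shows that $X_t\in\mathcal R$ and completes property (1).

Since $U$ is square,

$$
\|JJ^\top\|_{\rm F}\le\|J\|_{\rm F}^2\le\frac{\|JU^\top\|_{\rm F}^2}{\sigma_r^2(U)}\le\frac{4f^2}{3\Delta}\le f.
$$

The symmetric matrix $\Sigma_r-W_t$ has the same first $r$ columns as $E_t$, and its lower right block is $-JJ^\top$. By (14),

$$
\|\Sigma_r-W_t\|_{\rm F}\le\sqrt3\,f\le\min\{\Delta,3\lambda_1^2\}\,q^{t-t_{\mathcal R}}.
$$

Property (2) follows from $q\le\exp(-\eta\Delta/6)$. ∎

### B.5 Proof of Corollary 4

We have $u_1^+=u_1\big((1+\eta\lambda_1)I-\eta X^\top X\big)$, so Lemma 5 gives $\|u_1^+\|\ge\frac23\|u_1\|$. Since $t_{{\rm init},1}=O(1)$, it follows that $\|u_{1,t_{{\rm init},1}}\|\ge d^{-O(1)}$. For $k>1$, (4) gives

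$$
\|u_{k,t_{{\rm init},k}}\|^2\ge8q^{2t_{k-1}^*}/\Delta\ge d^{-O(1)}.
$$

By property (1), every $T_{u_k}$ is $O(\log d)$, and hence so is $t_{\mathcal R}$. Property (2) finishes the proof. ∎
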